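# Unsplittable operators: Algebraic limits to modularity for logics with fixpoint semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting theorems allow the fixpoints of a stratifiable operator to be constructed one level at a time. They leave open whether every theory can be rewritten, using auxiliary symbols, into one whose levels each depend on only a few earlier values. We show that this fails whenever the truth values form an infinite complete chain. For every such chain and every $n\geq 3$, we construct a positive program with $n$ inputs, one recursive atom and $n$ rules, each with at most two body atoms. Its least fixpoint, as a function of the inputs, is not defined by any monotone stratifiable operator whose levels each read fewer than $n$ totally ordered values. The number of levels, their lattices and their components are arbitrary. The same holds for the Kripke-Kleene and well-founded fixpoints of stratifiable approximations, when the inputs are given as lower bounds. Over a finite chain such a rewriting always exists, but in the worst case its number of levels grows with the chain. As an application, we show that the Kolmogorov-Arnold theorem has no order-preserving counterpart: for every $n\geq 3$, some smooth order-preserving function on $[0,1]^n$ is not a finite composition of order-preserving functions of fewer variables.

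## 1. Introduction

Large tasks are usually organized in stages, each of which receives a few results from earlier stages and passes on results of its own. Some tasks seem to resist this treatment. Suppose that several people are looking for the earliest date on which they can meet. One proposes a date, a second postpones it to the next date that suits her, a third postpones it again, and by then it may no longer suit the first. Each step involves only one person and one date, but the negotiation goes round in a circle. Could it be replaced by a fixed arrangement of subcommittees, none of which needs to hear from everybody?

This paper studies a formal version of that question. Vennekens, Gilis and Denecker [2006] showed that the fixpoints of a *stratifiable* operator can be built level by level from those of its components. Their theory generalizes the splitting theorem for normal logic programs [Lifschitz and Turner 1994] and has been developed further by, among others, Bogaerts and Cruz-Filipe [2021] and Heyninck [2024]. Such results exploit modular structure which a theory already has. We ask whether this structure can always be *created*.

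From the point of view of knowledge representation, the question is whether a large recursive component can be essential, or is always an accident of formalization. From a computational point of view, it is whether evaluation by small components is a universal method. For finite two-valued programs, recursion can be removed by making one copy of the program for each step of the iteration. For numerical or fuzzy truth values, the number of steps is unbounded. This in itself proves nothing, because a rewriting may use entirely different intermediate concepts. Indeed, every continuous function on a cube is a composition of continuous functions of two variables [Kolmogorov 1957; Arnold 1957].

Our main result (Theorem 3.14) is that some recursion is nevertheless essential. For every infinite complete chain and every $d\geq2$, there are monotone binary functions $\varphi_1,\ldots,\varphi_d$ such that the least solution of
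$$x=\max\big(t,\ \varphi_1(x,v_1),\ \ldots,\ \varphi_d(x,v_d)\big) \tag{1}$$
cannot be obtained from any monotone stratifiable operator whose levels each read at most $d$ totally ordered values. As the equation has only $d+1$ inputs, the trivial stratification with a single level is optimal. The proof consists of two steps.

- Firstly, we use the splitting theorem to turn an arbitrary stratification into a finite circuit of monotone maps.
- Secondly, we construct a meeting problem in which each of these maps, at a suitable place, is governed either by a single participant or by time. A map which reads at most $d$ values can then advance the negotiation by only a bounded number of steps.

The argument uses nothing but the order, so it covers rewritings into any formalism whose semantics is given by a monotone operator or an approximation.

Section 2 recalls the necessary background and Section 3 contains the algebraic results. Section 4 applies them to many-valued logic programs and to superpositions of real functions.

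## 2. Preliminaries

### 2.1 Orders and lattices

A *chain* is a totally ordered set. A *complete chain* is a chain which is a complete lattice, with least element $\bot$ and greatest element $\top$. Products carry the pointwise order, and *monotone* always means order-preserving. A monotone operator $O$ on a complete lattice has a least fixpoint $\mathit{lfp}(O)$, which is also the least $x$ with $O(x)\leq x$ [Tarski 1955]. Hence $O\leq O'$ pointwise implies $\mathit{lfp}(O)\leq \mathit{lfp}(O')$.

### 2.2 Approximation theory

We use the framework of Denecker, Marek and Truszczyński [2000], without requiring symmetry. For a complete lattice $L$, the *precision order* on $L^2$ is given by $(x,y)\leq_p(x',y')$ iff $x\leq x'$ and $y'\leq y$. An *approximation* is a $\leq_p$-monotone operator $A=(A^1,A^2)$ on $L^2$. Its least fixpoint is its *Kripke-Kleene fixpoint*. The fixpoints of
$$\mathcal C_A(x,y)=\big(\mathit{lfp}(A^1(\cdot,y)),\ \mathit{lfp}(A^2(x,\cdot))\big)$$
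are its *stable fixpoints*, and the least precise of these is its *well-founded fixpoint*.

If $A\leq_p A'$ pointwise, then also $\mathcal C_A\leq_p\mathcal C_{A'}$. The Kripke-Kleene and well-founded fixpoints therefore depend monotonically on $A$.

### 2.3 Stratification

Let $\langle I,\preceq\rangle$ be a well-founded partial order and $L=\bigotimes_{i\in I}L_i$ a product of complete lattices. We call the indices *levels*. An operator $O$ on $L$ is *stratifiable* if $O(x)(i)$ depends only on the values $x(j)$ with $j\preceq i$. Fixing the restriction $u=x|_{\prec i}$ then yields an operator $O_i^u$ on $L_i$, called a *component* of $O$. For approximations, we identify $L^2$ with $\bigotimes_i L_i^2$.

**Theorem 2.1** [Vennekens et al. 2006]. *The components of a monotone stratifiable operator $O$ are monotone, and $x=\mathit{lfp}(O)$ iff $x(i)=\mathit{lfp}(O_i^{x|_{\prec i}})$ for all $i$. Likewise, $x\in L^2$ is the well-founded fixpoint of a stratifiable approximation $A$ iff each $x(i)$ is the well-founded fixpoint of $A_i^{x|_{\prec i}}$.*

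## 3. Limits to the stratification of operators

Section 3.1 defines the width of a stratification. Section 3.2 introduces the operators which will turn out to be unsplittable, and Section 3.3 contains the combinatorial core of the proof. In Section 3.4, we draw the conclusions for infinite and finite chains.

### 3.1 The width of a stratification

A part of a theory receives values from the parts below it. We therefore consider operators which depend on inputs.

**Definition 3.1.** Let $C$ be a complete chain. A *system* with $n$ inputs is a family $(O_a)_{a\in C^n}$ of monotone stratifiable operators on one product lattice $L$. A *port* of level $j$ is a monotone map from $L_j$ to a chain. The system *defines* $f:C^n\to C$ if some level $j$ has a port $\pi$ with $f(a)=\pi(\mathit{lfp}(O_a)(j))$ for all $a$.

It would be meaningless to count how many lattice elements a level reads, because a single element of $C^n$ holds all the inputs. We count totally ordered values instead.

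**Definition 3.2.** A system has *width at most $k$* if for each level $i$ one can choose at most $k$ items, each an input position $c$ or a port $\pi$ of a level $j\prec i$, with the following property. If $a_c\leq a'_c$ for each chosen position and $\pi(u(j))\leq\pi(u'(j))$ for each chosen port, then
$$(O_a)_i^{u}\leq (O_{a'})_i^{u'}\quad\text{pointwise.}$$

For instance, suppose that each $L_i$ is a product of chains and that $O_a(x)$ is monotone in $(a,x)$. If every level depends on at most $k$ coordinates outside itself, then the width is at most $k$. The definition places no restriction on the size of a level or on the recursion inside it.

*Systems of approximations*, their ports and their width are defined in the same way, with $\langle L_i^2,\leq_p\rangle$ in the role of $L_i$. We say that such a system defines $f$ if it does so by means of its Kripke-Kleene fixpoints or by means of its well-founded fixpoints. From now on, "system" covers both kinds.

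Only the following structure of a system will matter.

**Definition 3.3.** Let $X$ be a finite product of chains. A *$k$-ary circuit of size $S$* on $X$ is a sequence $g_1,\ldots,g_S$ of maps from $X$ to chains. Each $g_s$ is either a coordinate projection, or has at most $k$ *parents* among the earlier maps, such that for all $p,q\in X$:
$$\text{if } g(p)\leq g(q)\text{ for each parent }g,\text{ then } g_s(p)\leq g_s(q). \tag{2}$$
The circuit *refines* a map $f$ from $X$ to a chain if $f(p)<f(q)$ implies $g_S(p)<g_S(q)$.

By induction, all maps in a circuit are monotone. A circuit can be restricted to a product of subchains, and it can be enlarged by adding projections at the front.

**Proposition 3.4.** *If a system of width at most $k$ defines $f:C^n\to C$, then $f$ is the last map of a $k$-ary circuit. If the system has $m$ levels, this circuit can be chosen of size at most $n+km+1$.*

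*Proof.* Let $x_a$ be the relevant fixpoint for input $a$. To each port $\pi$ of a level $i$ we associate the map $g_\pi(a)=\pi(x_a(i))$, and to each input position its projection. As parents of $g_\pi$ we take the maps associated with the items chosen for $i$.

Suppose that $g(a)\leq g(a')$ for each parent $g$. Then the component at level $i$ determined by $a$ and $x_a$ lies below the one determined by $a'$ and $x_{a'}$. By Theorem 2.1 and the monotonicity noted in Sections 2.1 and 2.2, $x_a(i)$ lies below $x_{a'}(i)$. Hence (2) holds.

Start from the port which defines $f$ and repeatedly pass to parents. This produces a finitely branching tree, which has no infinite branch because $I$ is well-founded. By König's lemma it is finite. Listing its maps with parents first gives the circuit. Apart from the inputs and the final port, it contains only chosen ports, of which there are at most $km$. ∎

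### 3.2 Calendars

Fix $d\geq2$. We now formalize the example of the introduction.

**Definition 3.5.** A *calendar* consists of a finite chain $C$, whose elements other than $\top$ are called *slots*, and maps $h_1,\ldots,h_d$ from slots to $C$. A slot $y$ *suits* $v\in C^d$ if $v_c<h_c(y)$ for all $c$. We define $\varphi_c(x,v_c)$ as the least slot $y\geq x$ with $v_c<h_c(y)$, or as $\top$ if there is none.

Intuitively, $h_c(y)$ is the quality of slot $y$ for participant $c$, who rejects everything of quality $v_c$ or less. The maps $\varphi_c$ are monotone.

**Proposition 3.6.** *For a calendar, the least solution of (1) is the first slot $y\geq t$ which suits $v$, or $\top$ if there is none.*

*Proof.* The right-hand side of (1) is at most $x$ iff either $x=\top$, or $x$ is a slot with $x\geq t$ which suits $v$. ∎

To illustrate, take five slots with qualities $(0,1,0,1,1)$ for one participant and $(1,0,1,0,1)$ for another. For $v=(0,0)$, the two take turns in postponing the meeting from the first slot to the fifth. We will need a calendar in which such alternations occur at every scale and for every $v$.

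**Definition 3.7.** For $S\geq1$, let
$$N=dS,\qquad K=N+1,\qquad Q=N+d+1,\qquad D=Q^{N+1},\qquad M=K^D.$$
The *colour* of an integer $\ell\geq1$ is the number $c(\ell)\in\{1,\ldots,d\}$ congruent to $\ell$ modulo $d$. The number $0$ has no colour.

A *letter* is a pair $(w,\ell)$ with $w\in\{1,\ldots,M\}^d$ and $0\leq\ell\leq N$. Letters are ordered lexicographically, with $w$ compared first. For a word $z$ of letters, let
$$h_c(z)=\min\big(\{M\}\cup\{w_c\mid (w,\ell)\text{ occurs in }z\text{ and }\ell\text{ has colour }c\}\big).$$
The slots of the calendar $C_S$ are the words of length $D$, in lexicographic order. We identify the numbers $0,\ldots,M$ with the first $M+1$ elements of $C_S$. We write $\varphi^S_c$ for the maps of Definition 3.5, and $f_S(t,v)$ for the least solution of (1).

We denote by $[z]$ the interval of slots with prefix $z$. Because the least letter has $\ell=0$, the first slot of $[z]$ has the same qualities as $z$.

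### 3.3 Boxes and cuts

Fix $S$, and let $X$ be the set of inputs $(t,v)$ for which $t$ is a slot of $C_S$ and $v\in\{0,\ldots,M-1\}^d$. For $p=(t,v)$, we write $p[c\leftarrow b]$ for the result of replacing $v_c$ by $b$.

**Definition 3.8.** For $0\leq r\leq D$, a *box of rank $r$* is a set
$$B=[z]\times W_1\times\cdots\times W_d,$$
where $z$ has length $D-r$ and each $W_c$ consists of $K^r$ consecutive integers from $\{0,\ldots,h_c(z)-1\}$. We write $B^-$ and $B^+$ for its least and greatest points, and $\min_c B$ for $\min W_c$. The *depth* of a box $B'\subseteq B$ in $B$ is the difference between their ranks.

The set $X$ is a box of rank $D$. A box of positive rank has sub-boxes of depth one: append a letter with $\ell=0$ to $z$, divide each $W_c$ into $K$ equal intervals, and keep any one of them.

The next definition expresses that a loss in coordinate $c$ outweighs everything which can be gained inside a sub-box.

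**Definition 3.9.** Let $g$ be a monotone map from $X$ to a chain. A box $B'\subseteq B$ is a *$c$-cut of $B$ for $g$* if
$$g\big(B'^+[c\leftarrow{\min}_cB]\big)\leq g(B'^-).$$

By monotonicity, a $c$-cut of $B$ is also a $c$-cut of each box containing $B$. We first find a region in which cuts of each kind are either absent or abundant.

**Proposition 3.10.** *Let $g_1,\ldots,g_S$ be monotone maps from $X$ to chains. There are a box $B_0$, a power $e$ of $Q$ with $Q\leq e\leq\mathrm{rank}(B_0)$, and a division of the pairs $(s,c)$ into* inert *and* active *ones, such that:*

1. *if $(s,c)$ is inert, then $B_0$ has no $c$-cut for $g_s$ of depth at most $e$;*
2. *if $(s,c)$ is active, then each box $B$ of depth at most $e-e/Q$ in $B_0$ has a $c$-cut for $g_s$ of depth at most $e/Q$ in $B$.*

*Proof.* Start with $B_0=X$, $e=D$ and all pairs active. If condition 2 fails for a pair $(s,c)$ and a box $B$, declare this pair inert and replace $B_0,e$ by $B,e/Q$.

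The rank of $B$ is at least $e/Q$. Condition 1 holds for the new inert pair by the choice of $B$. It persists for the old ones, because a cut of $B$ of depth at most $e/Q$ would be a cut of the old $B_0$ of depth at most $e$. There are $N$ pairs, so the process stops after at most $N$ replacements, with $e\geq D/Q^N=Q$. ∎

Inside this region, we now choose a negotiation of length $N$ on which every map behaves in one of two simple ways.

**Proposition 3.11.** *Let $g_1,\ldots,g_S$ be monotone maps from $X$ to chains. There are points $q,p_0,\ldots,p_N\in X$ such that the sets*
$$E(g)=\{\ell\mid g(p_\ell)<g(q)\}$$
*have the following properties.*

1. *$E(f_S)=\{0,\ldots,N\}$.*
2. *If $g$ is a coordinate projection and $0\in E(g)$, then $E(g)=\{0\}$.*
3. *Each $E(g_s)$ is either of the form $\{0,\ldots,m\}$, or a possibly empty set of positive numbers of a single colour.*

*Proof.* Take $B_0$ and $e$ from Proposition 3.10. We construct boxes $B_0\supseteq B_1\supseteq\cdots\supseteq B_d$.

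Given $B_{c-1}$, let $b_c=\min_cB_{c-1}$. First move to a sub-box of depth one which keeps the highest of the $K$ intervals in coordinate $c$, and let $w_c$ be the least element of that interval. Then, for each $s$ with $(s,c)$ active, move from the current box to one of its $c$-cuts for $g_s$ of depth at most $e/Q$. The resulting box is $B_c$.

Altogether there are at most $d+N=Q-1$ moves, each of depth at most $e/Q$. Every box we reach therefore has depth at most $e-e/Q$ in $B_0$, and has positive rank, so all moves are possible. Each cut in stage $c$ was taken from a box $B$ with $\min_cB\geq w_c$, and it contains $B_c$. By monotonicity,
$$g_s\big(B_c^+[c\leftarrow w_c]\big)\leq g_s(B_c^-)\qquad\text{if }(s,c)\text{ is active}. \tag{3}$$

Write $B_d=[z]\times W_1\times\cdots\times W_d$, let $r\geq1$ be its rank, and let $w=(w_1,\ldots,w_d)$. By construction,
$$b_c+K^{r-1}\leq w_c\leq\min W_c<h_c(z). \tag{4}$$
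Divide each $W_c$ into equal intervals $W_c^0<\cdots<W_c^N$. For $0\leq\ell\leq N$, let $T_\ell=[z(w,\ell)]\times V_1\times\cdots\times V_d$, where
$$V_c=\begin{cases}\{b_c,\ldots,b_c+K^{r-1}-1\}&\text{if }\ell\text{ has colour }c,\\ W_c^\ell&\text{otherwise.}\end{cases}$$
Appending $(w,\ell)$ to $z$ lowers $h_c$ to $w_c$ if $\ell$ has colour $c$, and leaves it unchanged otherwise. By (4), each $T_\ell$ is therefore a box. It lies in $B_0$, at depth at most $e-e/Q+1\leq e$. We take
$$p_\ell=T_\ell^-,\qquad q=\big(\min[z(w,1)],\ w\big).$$

For property 1, Proposition 3.6 gives $f_S(p_\ell)=\min[z(w,\ell)]$. The intervals $[z(w,1)],\ldots,[z(w,N)]$ are consecutive, and none of their slots suits $w$. So $f_S(q)$ lies beyond all of them.

For property 2, the projection $g$ on the slot coordinate has $E(g)=\{0\}$. In every other coordinate, $p_0$ is at least as large as $q$, by (4).

For property 3, we first show that
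$$g_s(p_m)<g_s(p_\ell)\qquad\text{if }m<\ell\text{ and }(s,c(\ell))\text{ is inert}. \tag{5}$$
Let $c=c(\ell)$ and $p=T_m^+[c\leftarrow\min_cB_0]$. Because $T_m$ is not a $c$-cut of $B_0$, we have $g_s(p_m)<g_s(p)$. It remains to check that $p\leq p_\ell$. The slot of $p$ lies in $[z(w,m)]$, which precedes $[z(w,\ell)]$. In coordinate $c$, we have $\min_cB_0\leq b_c$. In any other coordinate $c'$, the value of $p$ lies in $W_{c'}^m$ or below $w_{c'}$, while that of $p_\ell$ lies in $W_{c'}^\ell$. This proves (5).

Now fix $s$. If all pairs $(s,c)$ are inert, then $g_s(p_0)<\cdots<g_s(p_N)$, so $E(g_s)$ is empty or of the form $\{0,\ldots,m\}$.

Otherwise, let $c$ be the least colour for which $(s,c)$ is active. By (4), $q\leq B_c^+[c\leftarrow w_c]$. Together with (3), this gives $g_s(q)\leq g_s(p)$ for all $p\in B_c$. We use this in three cases.

- The point $p_0$ belongs to $B_d\subseteq B_c$, so $0\notin E(g_s)$.
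- If $c(\ell)>c$, then $p_\ell\in B_{c(\ell)-1}\subseteq B_c$, so $\ell\notin E(g_s)$.
- If $c(\ell)<c$, then $(s,c(\ell))$ is inert. By (5), $g_s(p_\ell)>g_s(p_0)\geq g_s(q)$, so $\ell\notin E(g_s)$.

Hence $E(g_s)$ contains only numbers of colour $c$. ∎

Up to this point, the maps were unrelated to each other. If they form a $d$-ary circuit, a map which keeps track of time must spend one parent on doing so. It then has to ignore one of the $d$ participants.

**Theorem 3.12.** *No $d$-ary circuit of size at most $S$ on $C_S^{\,d+1}$ refines $f_S$.*

*Proof.* Suppose that one does. Enlarge it to size $S$, restrict it to $X$, and apply Proposition 3.11. By (2), if $g_s$ is not a projection, then $E(g_s)$ is contained in the union of the sets $E(g)$ of its parents.

We prove by induction on $s$ that
$$0\in E(g_s)\quad\text{implies}\quad\max E(g_s)<ds.$$
For projections, this follows from property 2. If $g_s$ is not a projection and $0\in E(g_s)$, then some parent $g$ has $0\in E(g)$, and in particular $s\geq2$. By induction, the sets of all such parents contain only numbers below $d(s-1)$.

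At most $d-1$ parents remain. By property 3, each of their sets has a single colour, so some colour occurs in none of them. One of the $d$ positive numbers $d(s-1),\ldots,ds-1$ has this colour, and is therefore not in $E(g_s)$. As $E(g_s)$ is of the form $\{0,\ldots,m\}$, the claim follows.

Because the circuit refines $f_S$, property 1 shows that $E(g_S)$ contains both $0$ and $N=dS$. This contradicts the claim. ∎

### 3.4 Operators on infinite and finite chains

To obtain a single operator which defeats all circuits, we place the calendars $C_S$ side by side. This does not disturb their fixpoints.

**Proposition 3.13.** *Let $C_S$ be a subchain of a complete chain $C$, and let each $\varphi_c:C^2\to C$ be a monotone extension of $\varphi_c^S$. On inputs from $C_S$, the least solution of (1) in $C$ equals $f_S$.*

*Proof.* Let $O$ be the operator given by the right-hand side of (1), and let $x=\mathit{lfp}(O)$. Since $f_S(t,v)$ is a fixpoint of $O$, we have $x\leq f_S(t,v)$. Conversely, the sequence $t,O(t),O^2(t),\ldots$ is increasing, stays in the finite set $C_S$, and is bounded by $x$. It reaches a solution in $C_S$, so $f_S(t,v)\leq x$. ∎

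We can now prove the main result.

**Theorem 3.14.** *Let $C$ be an infinite complete chain, $n\geq3$ and $d=n-1$. There are monotone maps $\varphi_1,\ldots,\varphi_d:C^2\to C$ such that the least solution $f:C^n\to C$ of (1) is not defined by any system of width less than $n$. For $C=[0,1]$, the $\varphi_c$ can be chosen continuous.*

*Proof.* An infinite chain contains a strictly increasing or strictly decreasing infinite sequence. We can therefore embed all $C_S$ in $C$ in such a way that, of any two, one lies entirely below the other. Define
$$\varphi_c(x,y)=\sup\{\varphi_c^S(x',y')\mid S\geq1,\ x',y'\in C_S,\ x'\leq x,\ y'\leq y\}.$$
This map is monotone. It extends each $\varphi^S_c$, because lower calendars contribute only smaller values and higher calendars contribute nothing. By Proposition 3.13, $f$ agrees with $f_S$ on $C_S^n$.

If a system of width at most $d$ defined $f$, Proposition 3.4 would give a $d$-ary circuit for $f$ of some finite size $S$. Its restriction to $C_S^n$ would contradict Theorem 3.12.

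For $C=[0,1]$, embed $C_S$ in the interior of $J_S=[2^{-S},2^{1-S}]$. Extend $\varphi_c^S$ by putting $\varphi_c(x,y)=x$ when $x$ is an endpoint of $J_S$, and interpolate bilinearly. For $y$ below $\min C_S$ or above $\max C_S$, keep the value constant in $y$. This gives continuous monotone maps $J_S\times[0,1]\to J_S$ which agree on their common boundaries. Finally, put $\varphi_c(0,y)=0$. The resulting map is monotone, and it is continuous at $x=0$ because $\varphi_c(x,y)\leq2x$. The preceding argument applies to it unchanged. ∎

The assumption that $C$ is infinite is necessary. Over a finite chain, the obstruction takes a quantitative form. The upper bound below is a digit-by-digit construction in the spirit of Hrubeš and Pudlák [2018].

**Theorem 3.15.** *Fix $n\geq3$, and let $C$ be a chain with $H\geq2$ elements.*

1. *Every monotone $f:C^n\to C$ is defined by a system of width at most $n-1$ with $3\lceil\log_2H\rceil$ levels.*
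2. *For some equation (1) over $C$ with $d=n-1$, every system of width less than $n$ which defines its least solution has $\Omega(\log\log H/\log\log\log H)$ levels, as $H\to\infty$.*

*Proof.* For part 1, let $C=\{0,\ldots,H-1\}$ and $F_j=\lfloor f/2^j\rfloor$. Then $F_0=f$, and $F_j=0$ for $j=\lceil\log_2H\rceil$. Let $\theta_j(s,a_1,\ldots,a_{n-1})$ be the number of $y\in C$ with $f(a_1,\ldots,a_{n-1},y)\geq(2s+1)2^j$. We obtain $F_j(a)$ from $s=F_{j+1}(a)$ in three non-recursive levels, ordering pairs lexicographically.

- The first reads $s$ and $a_1$, and holds $(s,a_1)$.
- The second reads this pair and $a_2,\ldots,a_{n-1}$, and holds $(s,\theta)$ with $\theta=\theta_j(s,a_1,\ldots,a_{n-1})$.
- The third reads $(s,\theta)$ and $a_n$. It holds $2s+1$ if $a_n\geq H-\theta$, and $2s$ otherwise.

Each step is monotone for fixed $s$, and a strict increase of $s$ increases its result regardless of the other arguments. So each step is monotone. The last value is $F_j(a)$.

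For part 2, we have $|C_S|=K^{(dD+1)D}+1$, so $\log\log|C_S|=O(S\log S)$ for fixed $d$. Take the largest $S$ with $|C_S|\leq H$, and extend the maps $\varphi_c^S$ to $C$ by the supremum used above. By Propositions 3.4 and 3.13 and Theorem 3.12, a defining system with $m$ levels must satisfy $n+dm+1>S$. ∎

## 4. Applications

The previous results can be applied to any formalism for which we can bound the number of values that a level reads. We do this for logic programs with many truth values (Section 4.1) and for terms built from real functions (Section 4.2).

### 4.1 Logic programming

#### 4.1.1 Syntax and semantics

Let $C$ be a complete chain of truth values. A *program* is a possibly infinite set of rules
$$p\leftarrow\psi(q_1,\ldots,q_k;\ r_1,\ldots,r_m),$$
where $p$, the $q_i$ and the $r_i$ are atoms. The connective $\psi:C^{k+m}\to C$ is monotone in its first $k$ arguments and anti-monotone in the others. A program is *positive* if $m=0$ in each rule. Certain atoms are *inputs* and occur in no head.

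For interpretations $Y,Z$ of the atoms, let $U_P(Y,Z)(p)$ be the supremum of the values $\psi(Y(q_1),\ldots;Z(r_1),\ldots)$ over the rules for $p$. Once each input has been given a lower and an upper bound, the map
$$\mathcal T_P(Y,Z)=(U_P(Y,Z),U_P(Z,Y))$$
is an approximation on the remaining atoms. It determines the Kripke-Kleene, partial stable and well-founded models of $P$. A positive program also has a least model for each assignment of values to its inputs.

#### 4.1.2 Stratification

A *splitting* of $P$ is a partition $(\Sigma_i)_{i\in I}$ of its non-input atoms, over a well-founded index set, with the following property: each body atom of a rule with head in $\Sigma_i$ is an input or belongs to some $\Sigma_j$ with $j\preceq i$. Those body atoms which lie outside $\Sigma_i$ are the *imports* of level $i$. The operator $\mathcal T_P$ is stratifiable over every splitting.

With the connectives of Theorem 3.14, consider the following program, whose inputs are $t,v_1,\ldots,v_{n-1}$:
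$$\mathit{Meet}_n=\{\,x\leftarrow t.\quad x\leftarrow\varphi_1(x,v_1).\quad\ldots\quad x\leftarrow\varphi_{n-1}(x,v_{n-1}).\,\}$$

**Theorem 4.1.** *Let $C$ be infinite and $n\geq3$. Let $P$ be a program over $C$ with the same inputs as $\mathit{Meet}_n$, which contains $x$ and may use arbitrary further atoms and connectives. Consider any splitting of $P$.*

1. *Suppose that $P$ is positive, and that for all input values the least models of $P$ and $\mathit{Meet}_n$ agree on $x$. Then some level has at least $n$ imports.*
2. *Suppose that the well-founded models of $P$ and $\mathit{Meet}_n$ agree on $x$ whenever all inputs have upper bound $\top$. Then some level has at least $n/2$ imports. The same holds for Kripke-Kleene models.*

*Proof.* In part 1, each import is an input position or a port. If all levels had fewer than $n$ imports, $P$ would yield a system of width less than $n$ defining the function $f$ of Theorem 3.14.

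In part 2, give the inputs lower bounds $a\in C^n$ and upper bounds $\top$. Because $\mathit{Meet}_n$ is positive, the lower bound of $x$ in both its well-founded and its Kripke-Kleene model is $f(a)$. So $P$ yields a system of approximations which defines $f$. An imported input accounts for one item. Any other import accounts for two ports: its lower bound, in $C$, and its upper bound, in the reverse of $C$. With fewer than $n/2$ imports at every level, the width would again be less than $n$. ∎

Part 2 also applies if, for these inputs, the two programs give $x$ the same set of values in their partial stable models. Indeed, the least precise of these values is the well-founded one.

The inputs in part 2 are of a kind that lower levels really produce. Over $[0,1]$, the rules $p\leftarrow a$, $p\leftarrow q$ and $q\leftarrow1-q$ give $p$ the well-founded value $(a,1)$. A program which is to replace $\mathit{Meet}_n$ on top of arbitrary lower levels must therefore handle them.

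Such inexact inputs are also necessary for the result. Over $[0,1]$, exact inputs can be packed, two at a time, into one number by interleaving their binary digits in a larger base. Any function $F$ of that number is then expressed by $x\leftarrow\psi(q;q)$, where $\psi(y;y')$ equals $1$, $F(y)$ or $0$, according as $y>y'$, $y=y'$ or $y<y'$.

#### 4.1.3 Related work

Programs with general monotone connectives appear in Kifer and Subrahmanian [1992]. Fuzzy programs with negation have been treated within approximation theory by Kettmann et al. [2025; 2026]. The introduction of auxiliary symbols was studied algebraically by Vennekens et al. [2007], who give conditions under which it preserves the semantics. Theorem 4.1 limits what such transformations can achieve.

In the two-valued case, the benefit of recursion has been studied in terms of monotone circuits with cycles [Rivest 1977]. Removing the cycles there costs at most a quadratic increase in size; see Cavalar and Oliveira [2025]. Frisk et al. [2026] prove lower bounds for fixpoint computations over semirings, for algorithms which proceed by relaxation steps. Our result differs from both in that the rewriting may use arbitrary monotone operations, and that no size is sufficient.

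### 4.2 Superpositions of real functions

#### 4.2.1 Syntax and semantics

A *monotone superposition of arity $k$* is a finite term built from variables and monotone functions $\mathbb R^j\to\mathbb R$ with $j\leq k$. These functions need not be continuous. They must be non-decreasing in every argument, so subtraction is not among them. The subterms of such a term form a $k$-ary circuit.

#### 4.2.2 Stratification

A superposition is a stratification without any recursion, so Theorem 3.12 applies to it directly.

**Theorem 4.2.** *For each $n\geq3$, there is a monotone $C^\infty$ function $F:[0,1]^n\to\mathbb R$ which is not a monotone superposition of arity $n-1$. Moreover, among the continuous monotone functions on $[0,1]^n$ with the uniform metric, such superpositions form a meagre set.*

*Proof.* Let $d=n-1$, and embed $C_S$ in the interior of an interval $J\subseteq[0,1]$. For each $y\in C_S$, choose a smooth monotone $\beta_y:[0,1]\to[0,1]$ which equals $1$ from $y$ onwards, and which vanishes to the left of $J$ and at all smaller elements of $C_S$. Let
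$$F_S(a)=\sum_{y\in C_S}\Big(1-\prod_{p\in C_S^n,\ f_S(p)\geq y}\big(1-\beta_{p_1}(a_1)\cdots\beta_{p_n}(a_n)\big)\Big).$$
This function is smooth and monotone. For $a\in C_S^n$, it counts the $y\in C_S$ with $y\leq f_S(a)$. It is constant on the cube over any interval lying to the left or to the right of $J$.

Take $J=J_S$ as in the proof of Theorem 3.14, and let $F=\sum_S\varepsilon_SF_S$. Choose $\varepsilon_S>0$ so small that $\varepsilon_SF_S$ and its derivatives up to order $S$ are bounded by $2^{-S}$. Then $F$ is smooth and monotone, and on $C_S^n$ it differs from $\varepsilon_SF_S$ by a constant. A superposition for $F$ with $S$ subterms would therefore refine $f_S$, contrary to Theorem 3.12.

For the second statement, let $\mathcal U_S$ consist of the continuous monotone $G$ for which, under some embedding of $C_S$ in $[0,1]$, $f_S(p)<f_S(q)$ implies $G(p)<G(q)$. This set is open. To see that it is dense, compose a given $G$ in each coordinate with a continuous monotone map which is close to the identity and constant on a short interval $J$. Then add a small positive multiple of the function $F_S$ built on $J$. By Theorem 3.12, no superposition of arity $n-1$ belongs to all $\mathcal U_S$. ∎

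#### 4.2.3 Related work

Whether functions of three variables can be composed from functions of two is the subject of Hilbert's thirteenth problem. The answer is positive for arbitrary functions [Sierpiński 1945] and for continuous ones [Kolmogorov 1957; Arnold 1957]. It is negative when a fixed finite degree of smoothness has to be preserved [Vitushkin 1954]. Theorem 4.2 gives a negative answer when only the order has to be preserved. On a fixed finite lattice, by contrast, monotone functions of two variables do suffice; see Halaš and Pócs [2016].

The closest earlier work concerns monotone real circuits [Pudlák 1997; Haken and Cook 1999]. Hrubeš and Pudlák [2018] showed that, in such a circuit with $m$ Boolean inputs, gates of arity $k$ can be replaced by binary ones at the cost of a factor $O(m^{k-2})$. This factor is polylogarithmic in the size of the domain. Theorem 3.15 shows that the cost of decomposing a single gate must grow with the domain, already for $k=3$. As far as we know, this had not been proved before.

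Two ingredients of our proof have precedents. Following a strict inequality $g(p)<g(q)$ from a gate to one of its parents is the method of Karchmer and Wigderson [1990], as used in the work on real circuits. The idea that an ordering of a grid is governed by one coordinate on a suitable subgrid appears in Fishburn and Graham [1993]. We cannot pass to an arbitrary subgrid, since that may remove the negotiations from the calendar. The boxes of Section 3.3 are designed to retain them.

## 5. Conclusion

We have studied whether the modular structure assumed by splitting theorems can always be obtained by rewriting. For monotone functions of $n\geq3$ inputs from a complete chain, a width below $n$ is always attainable precisely when the chain is finite. Over an infinite chain, a single recursive equation with binary connectives can already make this impossible. The obstruction extends to the Kripke-Kleene and well-founded semantics on inexact inputs, and it rules out an order-preserving form of the Kolmogorov-Arnold theorem.

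Two questions remain open. Firstly, the bounds of Theorem 3.15 are far apart. Secondly, our connectives were constructed for the purpose. We do not know whether an unsplittable program can be written with only the usual arithmetical connectives of fuzzy logic.

## References

Arnold, V. I. 1957. On functions of three variables. *Doklady Akademii Nauk SSSR* 114.

Bogaerts, B. and Cruz-Filipe, L. 2021. Stratification in approximation fixpoint theory and its application to active integrity constraints. *ACM Transactions on Computational Logic* 22, 1.

Cavalar, B. P. and Oliveira, I. C. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.

Denecker, M., Marek, V., and Truszczyński, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*. Kluwer, 127–144.

Fishburn, P. C. and Graham, R. L. 1993. Lexicographic Ramsey numbers. *Journal of Combinatorial Theory, Series A* 62.

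Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K., and Zhao, H. 2026. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062.

Haken, A. and Cook, S. A. 1999. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* 58.

Halaš, R. and Pócs, J. 2016. On the clone of aggregation functions on bounded lattices. *Information Sciences* 329.

Heyninck, J. 2024. An algebraic notion of conditional independence, and its application to knowledge representation. arXiv:2412.13712.

Hrubeš, P. and Pudlák, P. 2018. A note on monotone real circuits. *Information Processing Letters* 131.

Karchmer, M. and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3.

Kettmann, P., Heyninck, J., and Strass, H. 2025. Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics. In *Proceedings of IJCAI 2025*.

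Kettmann, P., Strass, H., Heyninck, J., and Spaans, J. 2026. Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory. arXiv:2605.05286.

Kifer, M. and Subrahmanian, V. S. 1992. Theory of generalized annotated logic programming and its applications. *Journal of Logic Programming* 12.

Kolmogorov, A. N. 1957. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of ICLP 1994*. MIT Press, 23–37.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62.

Rivest, R. L. 1977. The necessity of feedback in minimal monotone combinational circuits. *IEEE Transactions on Computers* C-26.

Sierpiński, W. 1945. Sur les fonctions de plusieurs variables. *Fundamenta Mathematicae* 33.

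Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 285–309.

Vennekens, J., Gilis, D., and Denecker, M. 2006. Splitting an operator: Algebraic modularity results for logics with fixpoint semantics. *ACM Transactions on Computational Logic* 7, 4.

Vennekens, J., Wittocx, J., Mariën, M., and Denecker, M. 2007. Predicate introduction for logics with a fixpoint semantics. Part I: Logic programming. *Fundamenta Informaticae* 79.

Vitushkin, A. G. 1954. On Hilbert's thirteenth problem. *Doklady Akademii Nauk SSSR* 95.
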